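# Sharp threshold of the interlayer correlation for the benefit of depth in deep Boltzmann machines with low-rank-plus-noise weight parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ichikawa and Hukushima modeled a trained deep Boltzmann machine (DBM) by weight matrices made of finitely many random modes plus Gaussian noise, with correlation $\rho$ between the singular vectors of adjacent matrices. From the tricritical point of a replica calculation, they predicted that the effect of depth changes sign at $\rho^*=\sqrt2-1$. We prove that $\rho^*$ is a sharp threshold throughout the spin-glass temperature range, without assuming replica symmetry. The layers are assumed to share one signal-to-noise ratio, and the singular vectors need only two moments. If $\rho>\rho^*$, every DBM, whatever its depth, widths and noise levels, becomes ferromagnetic at a smaller ratio than a restricted Boltzmann machine. If $\rho<\rho^*$, the symmetric 3-layer DBM needs a larger one. We also find the optimal bounds on the critical ratio over all architectures. For equal widths and noise levels, the low-temperature phase boundary in the infinite-layer limit is vertical if and only if $\rho\ge1/2$.

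## I. Introduction

Deep Boltzmann machines (DBMs) [1] are generative models obtained by stacking restricted Boltzmann machines (RBMs). They are much harder to train than RBMs, so it matters when the additional layers are of any use.

Statistical mechanics has approached this question through two ensembles of weights. In the first, the weights are independent Gaussians. Its high-temperature region was studied by Alberici and coauthors [2]. Its free energy at all temperatures was found recently by Chen, Issa and Mourrat [3] and, with external fields, by Boursier and Mourrat [4].

In the second ensemble, a few singular modes representing learned features are added to the noise. Decelle, Fissore and Furtlehner [5] studied it for RBMs. Ichikawa and Hukushima [6] extended it to DBMs after observing that training correlates the singular vectors of adjacent matrices. Samples are related to the learned modes only in the ferromagnetic phase, and they argued that depth enlarges this phase when the interlayer correlation exceeds $\rho^*=\sqrt2-1$. That value comes from the tricritical point of an infinitely deep machine with equal widths. Below the spin-glass temperature $T_g$ their analysis assumes replica symmetry, which is not expected to hold there.

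The closest rigorous work concerns the Sherrington–Kirkpatrick (SK) model with a ferromagnetic bias. Toulouse [7] predicted that its ferromagnetic boundary is vertical at low temperature. Pei [8] proved this, building on Refs. [9, 10] and on Lopatto's proof of full replica symmetry breaking [11]. There, a marginal stability identity fixes the single susceptibility. A DBM has one susceptibility per layer, so one identity cannot fix them all, and its covariance function is not convex.

In this study we show that the effect of depth can be decided without knowing the individual susceptibilities. Let $s$ be the ratio of the top singular value to the noise level, taken to be the same in every layer. For $T\le T_g$ the critical ratio of an RBM is $1$. We prove the following in the same temperature range, for every law of the singular vectors with the prescribed second moments.

1. If $\rho>\rho^*$, every DBM becomes ferromagnetic at a ratio below $1$. If $\rho<\rho^*$, the symmetric 3-layer DBM has critical ratio $(\sqrt2/(1+\rho))^{1/2}>1$ (Theorems 9 and 10).
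2. In every architecture the transition lies in an explicit interval $[1/\Lambda_+(\rho),1/\Lambda_-(\rho)]$, and neither endpoint can be improved (Theorem 10).
3. For equal widths and noise levels, the transition tends to $\sqrt2/(1+\rho)$ in the infinite-layer limit when $\rho\ge1/2$. When $\rho<1/2$ and the temperature is slightly below the tricritical one, an instability near the visible layer makes it strictly smaller (Theorem 12).

The mechanism is as follows. Marginal stability assigns to each interior layer a point $(a,b)$ of the unit circle. The layer amplifies the signal by the largest eigenvalue of the symmetric $2\times2$ matrix with diagonal entries $a,b$ and off-diagonal entry $\rho\sqrt{ab}$. This eigenvalue is at least $1$ on the whole positive quarter circle exactly when $\rho\ge\sqrt2-1$.

Section II defines the model. Section III derives the marginal stability identity, and Sect. IV turns it into conditions for the ferromagnetic phase. Section V treats three layers, Sect. VI treats general depth, and Sect. VII concludes.

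## II. Model of DBM after Learning

### A. Weight parameters

We use the model of Ref. [6]. Layer $l=0,\dots,L$ has units $\boldsymbol\sigma^{(l)}\in\{-1,1\}^{N_l}$, and layer $0$ is visible. The case $L=1$ is the RBM. We let $N=\sum_lN_l\to\infty$ with $N_l/N\to\lambda_l>0$. At temperature $T=1/\beta$ the Gibbs weight is $\exp(\beta\sum_{l=1}^L(\boldsymbol\sigma^{(l-1)})^\top\boldsymbol W^{(l)}\boldsymbol\sigma^{(l)})$, where

$$
\boldsymbol W^{(l)}=\sum_{\alpha=1}^Kw^{(l)}_\alpha\boldsymbol u^{(l)}_\alpha(\boldsymbol v^{(l)}_\alpha)^\top+\boldsymbol r^{(l)} .
$$

The entries of $\boldsymbol r^{(l)}$ are independent centered Gaussians of variance $\sigma_l^2/\sqrt{N_{l-1}N_l}$, with $\sigma_l>0$.

Unit $j$ of layer $l$ carries the *row* $\sqrt{N_l}\,(v^{(l)}_{j,\alpha},u^{(l+1)}_{j,\alpha})_{\alpha\le K}$, with $v$ absent for $l=0$ and $u$ absent for $l=L$. The rows are independent of each other and of the noise, and their law depends only on $l$. Their entries have mean $0$ and variance $1$. The two entries with the same $\alpha$ have covariance $\rho\in[0,1]$, and all other covariances vanish.

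The singular values are $w^{(l)}_\alpha=s\,\sigma_l\,\omega^{(l)}_\alpha$, with fixed numbers $1=\omega^{(l)}_1\ge\omega^{(l)}_\alpha>0$. Thus $s$ is the signal-to-noise ratio of every layer.

### B. Definition of phases

Let $m\in\mathbb R^{2LK}$ collect the overlaps

$$
m^u_{l,\alpha}=\boldsymbol\sigma^{(l-1)}\cdot\boldsymbol u^{(l)}_\alpha/\sqrt N,\qquad m^v_{l,\alpha}=\boldsymbol\sigma^{(l)}\cdot\boldsymbol v^{(l)}_\alpha/\sqrt N .
$$

The machine is *ferromagnetic* if the expected Gibbs probability of $\{|m|>\delta\}$ tends to $1$ for some $\delta>0$. It is *unmagnetized* if this probability tends to $0$ for every $\delta>0$.

Let $s_-$ be the largest number such that the machine is unmagnetized for all $s<s_-$. Let $s_+$ be the smallest number such that it is ferromagnetic for all $s>s_+$. Then $s_-\le s_+$, and we write $s_c$ when they agree.

The low-rank term contributes $\frac N2m^\top Jm$ to the exponent, where the symmetric matrix $J$ couples $m^u_{l,\alpha}$ to $m^v_{l,\alpha}$ with weight $\beta w^{(l)}_\alpha$. We write $\langle\cdot\rangle_0$ for the Gibbs average without this term.

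The noise is described by the matrix $A$ whose nonzero entries are

$$
A_{l,l-1}=\beta^2\sigma_l^2\sqrt{\lambda_{l-1}/\lambda_l},\qquad A_{l-1,l}=\beta^2\sigma_l^2\sqrt{\lambda_l/\lambda_{l-1}} .
$$

We write $\operatorname{spr}$ for the spectral radius and define $T_g$ by $\operatorname{spr}(A)=(T_g/T)^2$. This is the paramagnetic to spin-glass transition temperature of Ref. [6].

## III. Variational Analysis of DBMs

We will need to subdivide layers, so this section treats any finite set of species $k$, with proportions $\lambda_k>0$. Put $(x,x')=\sum_k\lambda_kx_kx'_k$, and let $A$ be any nonnegative irreducible matrix that is self-adjoint for this product. For vector-valued paths on $[0,1)$, the product includes an integral over $[0,1)$. Inside $\operatorname{spr}$, vectors stand for diagonal matrices.

### A. Free energy of the noise term

Let $\mathcal Q$ be the set of bounded, nonnegative, nondecreasing, right-continuous paths on $[0,1)$, scalar or vector-valued according to context. For a scalar $q\in\mathcal Q$, put $\zeta(t)=\operatorname{Leb}\{x:q(x)\le t\}$ and let $\Phi$ solve the Parisi equation

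$$
\Phi_t+\tfrac12(\Phi_{yy}+\zeta\Phi_y^2)=0,\qquad\Phi(t,y)=\log\cosh y-t/2\quad(t\ge\sup q).
$$

For $\mu\in(-1,1)$, let $\Psi_\mu(q)=\min_y\{\Phi(0,y)-\mu y\}$, with minimizer $y_0$. Let $dY=\zeta\Phi_y(t,Y)dt+dB$ with $Y_0=y_0$, and put $\Gamma(t)=\mathbb E\,\Phi_y(t,Y_t)^2$. Note that $y_0=0$ when $\mu=0$.

We use the following standard facts; see Refs. [12, 13], [11, Sect. 2 and Prop. 3.1] and [14, Lemma 3.1]. The constants are uniform when paths and times have a common bound and $\mu$ stays away from $\pm1$.

**(P1)** The function $\Phi(t,\cdot)$ is even and $0<\Phi_{yy}\le1$. The function $\Phi_y$ increases from $-1$ to $1$ and is concave for $y\ge0$. All $y$-derivatives of positive order are bounded, and they are Lipschitz in $q\in L^1$.

**(P2)** Along $Y$, the process $\Phi_y$ is a martingale and $\Gamma'=\mathbb E\,\Phi_{yy}^2$ is continuous. In integrated form,

$$
\Gamma''=\mathbb E[\Phi_{yyy}^2-2\zeta\Phi_{yy}^3],\qquad(\mathbb E\,\Phi_{yy})'=-\zeta\Gamma' .
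$$

If $\mu=0$ and $\zeta\equiv x_0$ on $[0,t)$, then $Y_t$ has density proportional to $e^{x_0\Phi(t,y)-y^2/2t}$.

**(P3)** In the supremum norm, $\Gamma$ is Lipschitz in $(q,\mu)\in L^1\times\mathbb R$. Moreover,

$$
\Psi_\mu(q')-\Psi_\mu(q)=-\frac12\int_0^1\!\int_{q(x)}^{q'(x)}\Gamma(t)\,dt\,dx+O(\|q'-q\|_1^2).
$$

The expansion in (P3) follows from (P1) by applying Itô's formula along $Y$ to the difference of the two solutions.

For vectors, set $\Psi_\mu(q)=\sum_k\lambda_k\Psi_{\mu_k}(q_k)$ and

$$
G_\mu(p)=\sup_{q\in\mathcal Q}\{\Psi_\mu(q)+\tfrac12(p,q)\},\qquad\mathcal J_\mu(p)=G_\mu(p)-\tfrac14(p,Ap),\qquad p\in\mathcal Q .
$$

Let $H_N$ be a centered Gaussian Hamiltonian with covariance $\frac N2(O,AO)$, where $O_k\in[-1,1]$ is the overlap of two configurations within species $k$. The noise term of the DBM has this covariance up to a uniform $o(N)$. Put $Z=2^{-N}\sum_{\boldsymbol\sigma}e^{H_N(\boldsymbol\sigma)-N(1,A1)/4}$. In our normalization, the results we take from Refs. [3, 4] read as follows.

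**(F1)** [3, Thm. 1.1]. Add independent centered Gaussian fields of variance $\Delta_k$ to the units of species $k$. Then $N^{-1}\mathbb E\log Z\to\inf_p\{\mathcal J_0(p)+\frac12(\Delta,1-p)\}$.

**(F2)** [4, Thm. 1.2]. Restrict $Z$ to configurations whose species have magnetizations $\mu=(\mu_k)$. Then $N^{-1}\mathbb E\log Z-f(\mu)\to0$ uniformly in $\mu$. The function $f$ is continuous on the closed cube and equals $\inf\mathcal J_\mu$ in its interior.

**(F3)** [3, Prop. 2.2], [4, Sect. 6]. The functional $\Psi_\mu$ is concave on $\mathcal Q$.

### B. Self-consistent equation and its stability

Define $p[q]\in\mathcal Q$ by $p[q]_k(x)=\Gamma_k(q_k(x))$, where $\Gamma_k$ is built from $(q_k,\mu_k)$. By (P3) and (F3),

$$
G_\mu(p[q])=\Psi_\mu(q)+\tfrac12(p[q],q).\tag{1}
$$

We call $p$ a *solution* if it minimizes $\mathcal J_\mu$ and satisfies the self-consistent equation $p=p[Ap]$.

**Lemma 1.** *The functional $\mathcal J_\mu$ has a minimizer. For every minimizer $p$ there is a solution $p'$ with $\int p'_k\ge\int p_k$ for all $k$.*

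*Proof.* Since $\Gamma\le1$, we have $G_\mu(p)=\infty$ unless $p\le1$. Such paths form a compact subset of $L^1$, and $G_\mu$ is convex and lower semicontinuous. Hence minimizers exist and form a compact set.

Let $p$ be a minimizer, and put $q=Ap$ and $\tilde p=p[q]$. Moving from $p$ toward $\tilde p$ and using convexity gives $G_\mu(\tilde p)-G_\mu(p)\ge\frac12(\tilde p-p,q)$. By (1), this says that $q$ attains the supremum defining $G_\mu(p)$. Therefore $(\tilde p-p,q')\ge0$ for all $q'\in\mathcal Q$, with equality for $q'=q$. It follows that

$$
\mathcal J_\mu(\tilde p)-\mathcal J_\mu(p)=-\tfrac14(\tilde p-p,A\tilde p)\le0 .
$$

So $\tilde p$ is a minimizer, and $\int_x^1\tilde p_k\ge\int_x^1p_k$ for all $x$ and $k$.

Among the minimizers $p'$ with $\int p'_k\ge\int p_k$ for all $k$, choose one that maximizes $\sum_k\int_0^1\!\int_x^1p'_k$. The previous step cannot strictly increase any of its tail integrals. Hence $p[Ap']=p'$. ∎

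**Lemma 2.** *Let $p$ be a solution for $\mu=0$, and let $q=Ap$. Then $\operatorname{spr}(A\,\Gamma'(q(x)))\le1$ for every $x\in[0,1)$, where $\Gamma'(q)=(\Gamma'_k(q_k))_k$.*

*Proof.* The functions $\Psi_0$ and $\Gamma_k$ depend only on the laws of the coordinates. So $p'=p[q']$ is defined for every bounded measurable $q'\ge0$. Rearranging each coordinate increasingly preserves $\Psi_0(q')$ and $(p',q')$. By the Hardy–Littlewood inequality, it does not decrease $(p',Ap')$. Minimality of $p$ and (1) therefore give

$$
0\le\Psi_0(q')-\Psi_0(q)+\tfrac12(p',q'-q)-\tfrac14(p'-p,A(p'-p)).
$$

Take $q'=q+\delta\,1_{[x,x+\varepsilon)}$ with a vector $\delta\ge0$. Put $t=q(x)$ and $b=\Gamma(t+\delta)-\Gamma(t)$. Divide by $\varepsilon$, use (P3), and let $\varepsilon\to0$. We obtain

$$
\sum_k\lambda_k\int_{t_k}^{t_k+\delta_k}[\Gamma_k(t_k+\delta_k)-\Gamma_k(t')]\,dt'\ge\tfrac12(b,Ab).
$$

At second order in $\delta$ this reads $(\Gamma'\delta,\delta)\ge(\Gamma'\delta,A\Gamma'\delta)$. Choose $\delta$ along the Perron vector of $A\Gamma'$. ∎

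### C. An inequality on the first gap

Pei [8] showed that $\Gamma(t)/t$ is convex on an initial interval where $\zeta$ is constant. His proof uses the concavity of $\Phi_y$ and a computer-verified polynomial inequality. To compare different layers we need a quantitative form of this convexity, which we obtain from an explicit sum of squares.

**Lemma 3.** *Let $\mu=0$ and $\zeta\equiv x_0>0$ on $[0,t_*)$, where $t_*>0$. Put*

$$
r=\frac{t_*\Gamma'(0)}{\Gamma(t_*)},\qquad\tilde r=\frac{t_*\Gamma'(t_*)}{\Gamma(t_*)} .
$$

*Then $r+\tilde r\ge2$. If $\tilde r\ge1$, then also $1/r+1/\tilde r\le2$.*

*Proof. Step 1.* We show that $\gamma(t)=\Gamma(t)/t$ satisfies

$$
\gamma\gamma''\ge\tfrac{16}3\max(\gamma',0)^2\qquad\text{on }(0,t_*).\tag{2}
$$

Fix $t$, put $V(y)=x_0\Phi(t,\sqrt t\,y)$, and write $M=V'$, $C=V''$, $D=V'''$. Expectations below refer to the density proportional to $e^{V-y^2/2}$. By (P2),

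$$
x_0^2t\,\Gamma=\mathbb EM^2,\qquad x_0^2t^2\Gamma'=\mathbb EC^2,\qquad x_0^2t^3\Gamma''=\mathbb E[D^2-2C^3].
$$

Put $g=M/y$ and $P=g-C$. These functions are smooth and even, $P(0)=0$, and $C,P\ge0$ by (P1). Also $g'=-P/y$ and $P'=-P/y-D$.

Let $\mathcal DF=F'-y(1-g)F$. Integration by parts shows that each of the following has mean zero:

$$
\begin{aligned}
\mathcal D(yg^2)&=C^2-P^2-y^2g^2(1-g),\\
\mathcal D(yg^3)&=g^3-3g^2P-y^2g^3(1-g),\\
\mathcal D(P^2/y)&=-3P^2/y^2-2PD/y-(1-g)P^2,\\
\mathcal D(yPCH)&=-yH(C-P)D-y^2(1-g)PCH-\tfrac32P^2C .
\end{aligned}
$$

Here $H=j+\frac32g$, and $j\ge0$ is a constant. Set $F=(2+4j)yg^2+2yg^3-2P^2/y-yPCH$. Expanding with $g=P+C$ gives the identity

$$
\begin{aligned}
&D^2-2C^3-(2+4j)(C^2-M^2)+\tfrac34j^2M^2+\mathcal DF\\
&\quad=\Big(D+\frac{2P}y+\frac{yH(C-P)}2\Big)^2+2\Big(\frac Py-\frac{yHg}2-\frac{yPC}8\Big)^2\\
&\qquad+y^2g^3\Big(\frac{5g}{16}+\frac{7j}4\Big)+y^2PC\Big[H\Big(1+j+\frac g4\Big)-\frac{PC}{32}\Big].
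\end{aligned}
$$

The last bracket is nonnegative, because $Hg/4\ge3g^2/8$ and $PC\le g^2/4$. Taking expectations gives $t^2\gamma''-4jt\gamma'+\frac34j^2\gamma\ge0$. The choice $j=\frac83t\max(\gamma',0)/\gamma$ proves (2).

*Step 2.* We have $r=\gamma(0)/\gamma(t_*)$ and $\eta:=\tilde r-1=t_*\gamma'(t_*)/\gamma(t_*)$. Convexity of $\gamma$ gives $r\ge1-\eta$, which is the first claim.

Suppose that $0\le\eta\le4/3$. To the right of the minimum of $\gamma$, the function $\gamma^{-13/3}$ is concave by (2). Bounding it by its tangent at $t_*$, and using $\gamma(0)\ge\min\gamma$, we get $r^{-13/3}\le1+\frac{13}3\eta$. The function

$$
\log\frac{1+2\eta}{1+\eta}-\frac3{13}\log\Big(1+\frac{13}3\eta\Big)
$$

vanishes at $0$, increases up to $\eta=2/3$, and then decreases. It is positive at $4/3$, since $(11/7)^{13/3}>6\cdot\frac87>\frac{61}9$. Hence $1/r\le(1+2\eta)/(1+\eta)=2-1/\tilde r$.

*Step 3.* Suppose that $\eta>4/3$, and use the notation of Step 1 at $t=t_*$. By (P2), $\mathbb E[\Phi_{yy}+x_0\Phi_y^2]$ is constant on $[0,t_*]$. Thus $\mathbb E[yM]=\mathbb E[C+M^2]=x_0t_*\Phi_{yy}(0,0)$, and

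$$
r=(\mathbb E[yM])^2/c^2,\qquad c=(\mathbb EM^2)^{1/2}.
$$

Both $M^2-c^2$ and $|y|/(|M|+c)$ increase with $|y|$, and the first has mean zero. By Chebyshev's association inequality, their product $|y|(|M|-c)$ has nonnegative mean. So $r\ge(\mathbb E|y|)^2$. This is at least $2/\pi$, because $e^V$ increases with $|y|$. Finally, $1/r+1/\tilde r\le\pi/2+3/7<2$. ∎

### D. Sum rule for the susceptibilities

For a path $p$ put $\chi_k(p)=1-\int p_k$. Let $\mathcal X$ be the set of vectors $\chi(p)$, where $p$ ranges over the solutions for $\mu=0$. It is nonempty by Lemma 1 and compact by (P3).

Let $p$ be such a solution and $q=Ap$. Integrating $(\mathbb E\Phi_{yy})'=-\zeta\Gamma'$ gives

$$
\chi_k=\Phi_{k,yy}(0,0)>0,\qquad\Gamma_k'(0)=\chi_k^2 .
$$

For one species, the next statement is due to Lopatto [11].

**Proposition 4.** *If $\operatorname{spr}(A)\le1$, then $\mathcal X=\{1\}$. If $\operatorname{spr}(A)\ge1$, then*

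$$
\operatorname{spr}(A\chi^2)=1\qquad\text{for all }\chi\in\mathcal X.\tag{3}
$$

*Proof.* If $q\equiv0$, then $\chi=1$, and Lemma 2 gives $\operatorname{spr}(A)\le1$. It therefore suffices to prove (3) when $q\not\equiv0$. In that case $\chi\ne1$, so (3) also forces $\operatorname{spr}(A)>1$.

We have $q(x)=A\Gamma(q(x))$. By irreducibility, $q(x)$ is either zero or positive in every coordinate. Put $x_0=\inf\{x:q(x)\ne0\}$ and $t=q(x_0)$.

If $t=0$, note that $\operatorname{spr}(A\,\Gamma(q(x))/q(x))=1$ for $x>x_0$. Letting $x\downarrow x_0$ gives (3).

Suppose now that $t>0$, so that $\zeta_k\equiv x_0$ on $[0,t_k)$. Define $r_k,\tilde r_k$ by the formulas of Lemma 3. The matrix $S_{kj}=A_{kj}\Gamma_j(t_j)/t_k$ is stochastic, and it is reversible for $\pi_k\propto\lambda_kt_k\Gamma_k(t_k)$. By similarity and Lemma 2,

$$
\operatorname{spr}(rS)=\operatorname{spr}(A\chi^2),\qquad\operatorname{spr}(\tilde rS)=\operatorname{spr}(A\Gamma'(t))\le1 .
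$$

If $x_0=0$, each $\Gamma_k$ is strictly convex on $[0,t_k]$ by (P2). Then every $\tilde r_k>1$, which is impossible. Hence $x_0>0$, and Lemma 2 at $x=0$ gives $\operatorname{spr}(rS)\le1$.

Consider

$$
\varphi(z)=\frac{z-1}{\min(z,1)},\qquad\tilde\varphi(z)=\frac{z-1}{\max(z,1)} .
$$

Both functions are concave and strictly increasing, and both change sign under $z\mapsto1/z$. Lemma 3 gives $\varphi(r_k)+\tilde\varphi(\tilde r_k)\ge0$. Indeed, its first inequality covers $\tilde r_k<1$, its second covers $r_k<1$, and the remaining case is trivial.

Let $\phi>0$ be the Perron vector of $rS$, with eigenvalue $\theta$. Jensen's inequality and reversibility give

$$
\sum_k\pi_k\varphi(\theta/r_k)\ge\sum_{k,j}\pi_kS_{kj}\varphi(\phi_j/\phi_k)=0 .
$$

If $\theta<1$, it follows that $\sum_k\pi_k\varphi(r_k)<0$. The same argument for $\tilde rS$ gives $\sum_k\pi_k\tilde\varphi(\tilde r_k)\le0$. Adding the two is a contradiction. Hence $\theta=1$. ∎

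## IV. Conditions for the Ferromagnetic Phase

We return to the DBM. Let $R$ be the matrix with unit diagonal that couples $m^v_{l,\alpha}$ to $m^u_{l+1,\alpha}$ with weight $\rho$. It has one block $R_l$ per layer, the covariance of a row. For a positive vector $\chi$, put

$$
\Sigma(\chi)=\bigoplus_l\chi_lR_l,\qquad\kappa(\chi)=s^{-1}\operatorname{spr}(J\Sigma(\chi)).
$$

The function $\kappa$ does not depend on $s$. It is nondecreasing and homogeneous of degree one in $\chi$, and the spectral radius is attained on the mode $\alpha=1$.

Put $\|m\|_\chi^2=\sup_h\{2h\cdot m-h^\top\Sigma(\chi)h\}$. For $\chi\le1$ we have

$$
m^\top Jm\le s\kappa(\chi)\|m\|_\chi^2,\qquad|m|^2\le2\|m\|_\chi^2.\tag{4}
$$

### A. Instability of the unmagnetized state

**Proposition 5.** *For every law of the rows, $s_+\le1/\min_{\mathcal X}\kappa$.*

*Proof.* Let $\mathcal L_N(h)=N^{-1}\log\langle e^{Nh\cdot m}\rangle_0$. The tilt puts independent centered fields on layer $l$, with limiting variance $h_l^\top R_lh_l/\lambda_l$. For Gaussian rows, (F1) and Gaussian concentration show that $\mathcal L_N$ converges to

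$$
\mathcal L(h)=\min_p\{\mathcal J_0(p)+\tfrac12h^\top\Sigma(\chi(p))h\}-\min\mathcal J_0.\tag{5}
$$

By compactness, lower semicontinuity and Lemma 1,

$$
\lim_{\varepsilon\to0}\varepsilon^{-2}\mathcal L(\varepsilon h)=Q(h):=\min_{\chi\in\mathcal X}\tfrac12h^\top\Sigma(\chi)h .
$$

For general rows, replace the fields one at a time by Gaussians, following Lindeberg. The second and third derivatives of $\log Z$ in one field are bounded. So $\mathbb E\mathcal L_N(\varepsilon h)$ changes by $o(\varepsilon^2)$, uniformly in $N$. The variance of $\mathcal L_N$ is $O(1/N)$ by the Efron–Stein inequality. Hence, in probability, as $N\to\infty$ and then $\varepsilon\to0$,

$$
\mathcal L_N(\varepsilon h)=\varepsilon^2Q(h)+o(\varepsilon^2).\tag{6}
$$

The function $Q$ is convex, being a limit of convex functions. At each point it is touched from above by a quadratic. It is therefore $C^1$, and $\nabla Q(h)=\Sigma(\chi)h$ for any $\chi$ attaining the minimum.

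Restrict to the mode $\alpha=1$. Apply Brouwer's theorem on the probability simplex to the normalization of the map $h\mapsto(J+\delta\,11^\top)\nabla Q(h)$, with $\delta>0$. A fixed point is the Perron vector of the positive matrix $(J+\delta\,11^\top)\Sigma(\chi)$. Let $\delta\to0$ along a subsequence. We obtain a nonzero $h\ge0$ and $\chi\in\mathcal X$ such that

$$
m_*:=\nabla Q(h)=\Sigma(\chi)h,\qquad Jm_*=s\kappa(\chi)h,\qquad h\cdot m_*=2Q(h)>0 .
$$

Fix $\eta>0$. For every coordinate vector $e_i$, we have $Q(h\pm\eta e_i)\le Q(h)\pm\eta m_{*,i}+\eta^2/2$. By (6) and Chernoff's bound, for small $\varepsilon$ the measure tilted by $\varepsilon h$ concentrates on the box $\|m-\varepsilon m_*\|_\infty\le\varepsilon\eta$. Undoing the tilt on this box gives, with probability tending to one,

$$
N^{-1}\log\langle e^{\frac N2m^\top Jm}\rangle_0\ge\varepsilon^2\big[(s\kappa(\chi)-1)Q(h)-O(\eta)\big].
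$$

If $s\min_{\mathcal X}\kappa>1$, the right side is positive for small $\eta$. The set $\{|m|\le\delta\}$ contributes at most $e^{N\|J\|\delta^2/2}$ to the average, which is negligible for small $\delta$. ∎

### B. Absence of magnetization

Let $\mathcal Y$ be the set of $\chi\in(0,1]^{L+1}$ such that $\operatorname{spr}(A\chi^2)\le1$, and such that $\chi_l=\chi_{l'}$ whenever rows $l$ and $l'$ of the matrix $A$ coincide. Proposition 4 and the relation $q=Ap$ show that $\mathcal X\subset\mathcal Y$.

**Proposition 6.** *For every law of the rows, $s_-\ge1/\sup_{\mathcal Y}\kappa$.*

*Proof.* Assume that $c:=s\sup_{\mathcal Y}\kappa<1$. In each layer, partition the space of rows into finitely many cells of positive probability, and replace each row by its conditional mean on its cell. Choose the cells so that the $L^2$ error is at most $\varepsilon$. With probability tending to one, this changes $m$ and $m^\top Jm$ by $O(\varepsilon)$, uniformly over configurations.

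Condition on the rows and treat the cells as species. The noise matrix becomes $A_{kk'}=A_{ll'}\lambda_{k'}/\lambda_{l'}$, where $l=l(k)$ and $l'=l(k')$ are the layers of the cells. The modified $m$ is determined by the cell magnetizations $\mu$. Conditioning decreases covariance matrices, so the Cauchy–Schwarz inequality gives, for its limiting value,

$$
\|m\|_\chi^2\le B(\mu,\chi):=\sum_k\lambda_k\mu_k^2/\chi_{l(k)}.\tag{7}
$$

Put $B(\mu)=\inf_{\chi\in\mathcal Y}B(\mu,\chi)$. We claim that

$$
f(\mu)\le f(0)-\tfrac12B(\mu).\tag{8}
$$

Let $\mu\ne0$ and $0<\theta<1$. Take a solution $p$ for $\theta\mu$, and put $q=Ap$ and $\chi_k=\Phi_{k,yy}(0,0)$. Equal rows of $A$ give equal paths $q_k$ and equal $\chi_k$. In particular, $\chi_k$ depends only on the layer.

Let $t=q_k(0)$, so that $\zeta_k=0$ on $[0,t)$, and let $U$ be a standard Gaussian. The function $\Phi_y^2$ is even and increases with $|y|$. Hence

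$$
p_k(0)=\mathbb E\,\Phi_y(t,y_0+\sqrt tU)^2\ge\mathbb E\,\Phi_y(t,\sqrt tU)^2\ge\big(\mathbb E\,U\Phi_y(t,\sqrt tU)\big)^2=t\chi_k^2 .
$$

Thus $q(0)\ge A\chi^2q(0)$. Also $q(0)\neq0$, because $p_k(0)\ge\theta^2\mu_k^2$. Pairing with the left Perron vector gives $\operatorname{spr}(A\chi^2)\le1$, so $\chi\in\mathcal Y$.

For $\theta'>\theta$, let $p'$ be $p[q]$ computed at $\theta'\mu$. By (1), (P3) and $q=Ap$,

$$
\begin{aligned}
f(\theta'\mu)-f(\theta\mu)&\le\Psi_{\theta'\mu}(q)-\Psi_{\theta\mu}(q)-\tfrac14(p'-p,A(p'-p))\\
&\le-(\theta'-\theta)(y_0,\mu)+O((\theta'-\theta)^2).
\end{aligned}
$$

Since $\Phi_{k,y}(0,y_{0,k})=\theta\mu_k$, the concavity in (P1) gives $y_{0,k}\mu_k\ge\theta\mu_k^2/\chi_k$. So the upper right derivative of the continuous function $\theta\mapsto f(\theta\mu)$ is at most $-\theta B(\mu)$. This proves (8).

The vector $\mu$ takes polynomially many values. By Gaussian concentration, (F2) therefore holds in probability for all of them simultaneously. By (4), (7) and (8), the configurations with a given $\mu$ have total exponent at most

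$$
f(0)-\tfrac14(1-c)|m|^2+O(\varepsilon).
$$

Those with $\mu$ closest to $0$ have exponent at least $f(0)-O(\varepsilon)$. Since $\varepsilon$ is arbitrary, the machine is unmagnetized. ∎

For $T\ge T_g$, Propositions 4–6 combine to give, for every law,

$$
s_c=1/\kappa(1).\tag{9}
$$

This is proportional to $T$.

### C. Gaussian singular vectors

For Gaussian rows the transition is sharp in every architecture. When $\rho>0$, the order also reaches the generated samples.

**Theorem 7.** *For Gaussian rows, $s_c=1/\min_{\mathcal X}\kappa$. If $\rho>0$ and $s>s_c$, the vector of visible overlaps $(m^u_{1,\alpha})_\alpha$ is bounded away from zero with expected Gibbs probability tending to one.*

*Proof.* The convex function (5) is touched from above at each point by a quadratic. So it is differentiable, with $\nabla\mathcal L(h)=\Sigma(\chi')h$, where $\chi'=\chi(p)$ for a minimizing $p$. Every $\chi'_l$ is positive, since otherwise $\mathcal L$ would stay bounded as the field on layer $l$ diverges.

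Apply the Gärtner–Ellis theorem and Varadhan's lemma, noting that $m$ is uniformly bounded with probability tending to one. The Gibbs law of $m$ concentrates on the compact set of maximizers of $\frac12m^\top Jm-\mathcal L^*(m)$, where $\mathcal L^*$ is the Legendre transform.

For every $\chi\in\mathcal X$, (5) gives $\mathcal L^*(m)\ge\frac12\|m\|_\chi^2$. If $s\kappa(\chi)<1$, then (4) shows that $0$ is the only maximizer. Together with Proposition 5, this determines $s_c$.

For $s>s_c$ the maximum is positive, by the proof of Proposition 5. A maximizer is therefore nonzero, and it satisfies $m=\nabla\mathcal L(Jm)=\Sigma(\chi')Jm$. Fix a mode. If $m^u_1=0$, this equation gives $m^v_1=0$. If $m^u_l=m^v_l=0$, it gives

$$
0=\rho\chi'_l\beta w^{(l+1)}m^v_{l+1},\qquad m^u_{l+1}=\chi'_l\beta w^{(l+1)}m^v_{l+1}.
$$

By induction the whole mode vanishes. Hence every maximizer has a nonzero visible overlap, and compactness finishes the proof. ∎

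### D. Reduction to single layers

From now on we keep only the mode $\alpha=1$. Put $\xi_l=\beta^2\sigma_l^2\chi_{l-1}\chi_l$. Let $\Xi$ be the symmetric matrix that couples $m_l^u$ to $m_l^v$ with weight $\sqrt{\xi_l}$. By similarity,

$$
\kappa(\chi)=\operatorname{spr}(\Xi R)=\max_{z^\top Rz>0}\frac{(Rz)^\top\Xi(Rz)}{z^\top Rz}.\tag{10}
$$

Taking $z=1$ for the lower bound, and operator norms for the upper bound, gives

$$
\frac{1+\rho}L\sum_{l=2}^{L-1}\sqrt{\xi_l}\le\kappa(\chi)\le(1+\rho)\max_l\sqrt{\xi_l}.\tag{11}
$$

Let $\nu(a,b)$ be the largest eigenvalue of

$$
B(a,b)=\begin{pmatrix}a&\rho\sqrt{ab}\\\rho\sqrt{ab}&b\end{pmatrix}.
$$

The factorization in the next lemma is the classical one for chain sequences [15].

**Lemma 8.** *Suppose that $\chi>0$ and $\operatorname{spr}(A\chi^2)=1$. Then $\xi_l=b_{l-1}a_l$ for positive numbers with $b_0=a_L=1$ and $a_l^2+b_l^2=1$ for $0<l<L$. Put $\nu_0=\nu_L=1$, and $\nu_l=\nu(a_l,b_l)$ for $0<l<L$. Then*

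$$
\min_l\sqrt{\nu_{l-1}\nu_l}\le\kappa(\chi)\le\max_l\sqrt{\nu_{l-1}\nu_l}.
$$

*For $\rho>0$ both inequalities are strict, unless the minimum equals the maximum.*

*Proof.* The matrix $A\chi^2$ is similar to the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\xi_l$. Let $\phi$ be the Perron vector of the latter, and set

$$
a_l^2=\xi_l\phi_{l-1}/\phi_l,\qquad b_l^2=\xi_{l+1}\phi_{l+1}/\phi_l .
$$

The stated relations follow from the eigenvalue equation.

Let $\Pi$ exchange the coordinates $m^u_l$ and $m^v_l$ for every $l$. Conjugating by the square root of $\operatorname{diag}(b_0,a_1,b_1,\dots,a_L)$ turns $\Xi R$ into $\Pi\mathcal B$, where

$$
\mathcal B=1\oplus B(a_1,b_1)\oplus\dots\oplus B(a_{L-1},b_{L-1})\oplus1 .
$$

Let $\rho>0$, so that $\Pi\mathcal B$ is irreducible. Choose $z>0$ to be a Perron vector on each block. Fix the scales of the blocks successively so that $z^v_l/z^u_l=\sqrt{\nu_{l-1}/\nu_l}$. Then $\Pi\mathcal Bz=\sqrt{\nu_{l-1}\nu_l}\,z$ on both coordinates with index $l$. Pairing with the positive left Perron vector proves the claim. The case $\rho=0$ follows by continuity. ∎

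## V. Phase Diagram of 3-layer DBMs

**Theorem 9.** *Let $L=2$, and suppose that $\sigma_1^2/\sqrt{\lambda_0}=\sigma_2^2/\sqrt{\lambda_2}$, so that all noise entries have asymptotically the same variance. For every law of the rows and every $T>0$,*

$$
s_c=\frac{\max(1,T/T_g)}{\sqrt{\nu(\sigma_1^2/T_g^2,\ \sigma_2^2/T_g^2)}},\qquad T_g^4=\sigma_1^4+\sigma_2^4 .
$$

*In particular, the symmetric machine, with $\sigma_1=\sigma_2$ and $\lambda_0=\lambda_2$, has*

$$
s_c=\Big(\frac{\sqrt2}{1+\rho}\Big)^{1/2}\qquad\text{for all }T\le T_g.\tag{12}
$$

*Proof.* Rows $0$ and $2$ of $A$ coincide. So every $\chi\in\mathcal Y$ has $\chi_0=\chi_2$, and hence $\xi_1/\xi_2=\sigma_1^2/\sigma_2^2$. Lemma 8 and homogeneity give

$$
\kappa(\chi)^2=\operatorname{spr}(A\chi^2)\,\nu(\sigma_1^2/T_g^2,\sigma_2^2/T_g^2).
$$

On $\mathcal Y$ the spectral radius is at most $\min(1,T_g^2/T^2)$. On $\mathcal X$ it equals this value, by Proposition 4. Propositions 5 and 6 finish the proof. ∎

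The boundary is thus vertical below $T_g$, and it does not depend on the width of the middle layer. For $T\ge T_g$ it agrees with the 3-layer formula of Ref. [6], once the factor $4\rho$ printed there is read as $4\rho^2$.

## VI. Phase Diagram of DBMs with a General Number of Layers

### A. Dependence on the architecture

Define

$$
\Lambda_-(\rho)=\min\Big(1,\frac{1+\rho}{\sqrt2}\Big),\qquad
\Lambda_+(\rho)=\begin{cases}\dfrac{1-\rho^2}{\sqrt{1-2\rho^2}},&\rho\le\frac12,\\[3mm]\dfrac{1+\rho}{\sqrt2},&\rho\ge\frac12.\end{cases}
$$

The following is the main result.

**Theorem 10.** *Consider the model of Sect. II at $T\le T_g$, with arbitrary depth, widths, noise levels and law of the rows.*

*(a) The RBM has $s_c=1$.*

*(b) If $\rho>\sqrt2-1$, every machine with $L\ge2$ has $s_+<1$. If $\rho<\sqrt2-1$, the symmetric 3-layer machine has $s_c>1$.*

*(c) Every machine satisfies*

$$
1/\Lambda_+(\rho)\le s_-\le s_+\le1/\Lambda_-(\rho).
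$$

*Neither bound can be replaced by a better constant depending only on $\rho$.*

*Proof.* For $a,b>0$ on the unit circle, put $c=a+b\in(1,\sqrt2]$. Then $ab=(c^2-1)/2$, and

$$
\nu=\tfrac12\Big[c+\sqrt{2(1-\rho^2)-(1-2\rho^2)c^2}\Big].
$$

This equals $1$ at $c=1$ and $(1+\rho)/\sqrt2$ at $c=\sqrt2$. It is concave in $c$ if $\rho^2\le1/2$, and increasing otherwise. Hence $\inf\nu=\Lambda_-$. Moreover, $\nu>1$ on all of $(1,\sqrt2]$ when $\rho>\sqrt2-1$.

For $\rho>0$, the derivative at $c=\sqrt2$ is $(2\rho-1)(1+\rho)/(2\rho)$. So for $\rho\ge1/2$ the maximum is at $c=\sqrt2$. For $\rho<1/2$ the supremum is at $c=(1-2\rho^2)^{-1/2}$. In both cases $\sup\nu=\Lambda_+$.

Proposition 4 and Lemma 8 now give $\kappa\ge\Lambda_-$ on $\mathcal X$. They also give $\kappa>1$ on $\mathcal X$ when $\rho>\sqrt2-1$ and $L\ge2$. By homogeneity, Lemma 8 gives $\kappa\le\Lambda_+$ on $\mathcal Y$. For $L=1$ it gives $\kappa=1$ on $\mathcal X$ and $\kappa\le1$ on $\mathcal Y$. Propositions 5 and 6 and Eq. (12) then prove everything except optimality.

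For optimality we work at $T=T_g$, where (9) applies. If $\rho\ge\sqrt2-1$, the RBM attains the upper bound. Otherwise take all $\sigma_l$ equal. Then $\xi_l=1/(2\cos\frac\pi{L+2})$, and (11) gives $s_c\to\sqrt2/(1+\rho)$ as $L\to\infty$.

For the lower bound, fix $a,b>0$ on the unit circle. Let $(a_l,b_l)$ alternate between $(a,b)$ and $(b,a)$, and set $\sigma_l^2=b_{l-1}a_l$. The positive vector with $\phi_l/\phi_{l-1}=b_{l-1}/a_l$ shows that $T_g=1$.

Let $z$ vanish on the two end blocks of $\mathcal B$. On the interior blocks, let it alternate between a nonnegative unit top eigenvector and its mirror image. Then $\mathcal Bz=\nu(a,b)z$, $|z|^2=L-1$ and $z^\top\Pi z\ge L-3$. The Rayleigh quotient of $\mathcal B^{1/2}\Pi\mathcal B^{1/2}$ gives

$$
\kappa(1)\ge\nu(a,b)\frac{L-3}{L-1}.
$$

Let $L\to\infty$ and optimize over $(a,b)$. ∎

Since $\Lambda_+>1$ for every $\rho>0$, some architectures still gain from depth when $0<\rho<\rho^*$. The value $\rho^*$ is the threshold above which all of them do.

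For one family of widths the susceptibilities can be computed at any depth. Following Bates and Sohn [16] (see also Ref. [3]), call a machine *balanced* if all row sums of $A$ are equal. For $\vartheta>0$, let $\mathcal J^\vartheta$ be the functional $\mathcal J_0$ for a single species with $A=\vartheta$. Then

$$
\mathcal J_0(p)=\sum_l\lambda_l\mathcal J^\vartheta(p_l)+\tfrac14(p,(\vartheta-A)p).\tag{13}
$$

**Proposition 11.** *For a balanced machine with Gaussian rows, $s_c$ is constant on $0<T\le T_g$.*

*Proof.* Take $\vartheta=\operatorname{spr}(A)$ in (13). The last term is nonnegative, and it vanishes only if all $p_l$ are equal. So every minimizer has equal coordinates, and (3) gives $\chi_l=T/T_g$. The numbers $\xi_l$ are then independent of $T$, and Theorem 7 applies. ∎

For equal noise levels, the balanced widths are $\lambda_l\propto\sin^2\frac{\pi(l+1)}{L+2}$. By (11), their vertical boundary tends to $\sqrt2/(1+\rho)$ for every $\rho$. Equal widths behave differently, as we now show.

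### B. Infinite-layer limit

Here $L\to\infty$ is taken after $N\to\infty$.

**Theorem 12.** *Let all widths be equal and all $\sigma_l=\sigma$. The law of the rows is arbitrary.*

*(a) If $\rho\ge1/2$, or if $T\ge\sqrt2\sigma$, then*

$$
\lim_{L\to\infty}s_\pm=\frac{\max(\sqrt2,\ T/\sigma)}{1+\rho}.
$$

*(b) If $\rho<1/2$ and $T<\sqrt2\sigma$, then $\limsup_{L\to\infty}s_+\le\sqrt2/(1+\rho)$. There is $T_\rho<\sqrt2\sigma$ such that the inequality is strict for all $T\in(T_\rho,\sqrt2\sigma)$.*

*Proof.* Here $T_g^2=2\sigma^2\cos\frac\pi{L+2}$. For $T\ge\sqrt2\sigma$ the claim follows from (9) and (11). So assume that $\vartheta:=2\beta^2\sigma^2>1$. Then $T<T_g$ for large $L$. Let $p$ be any solution for $\mu=0$, with $q=Ap$ and $\chi=\chi(p)$. Put $p_{-1}=p_{L+1}=0$.

*Step 1: the bulk.* Equation (13) becomes

$$
(L+1)\mathcal J_0(p)=\sum_{l=0}^L\mathcal J^\vartheta(p_l)+\frac\vartheta8\sum_{l=0}^{L+1}\|p_l-p_{l-1}\|_2^2 .
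$$

Comparing with a path whose coordinates all equal one minimizer of $\mathcal J^\vartheta$, we get

$$
\sum_l[\mathcal J^\vartheta(p_l)-\min\mathcal J^\vartheta]\le\vartheta/4 .
$$

By Lemma 1 and Proposition 4 for one species, every minimizer of $\mathcal J^\vartheta$ has $\chi\ge\vartheta^{-1/2}$. Fix $\varepsilon>0$. By compactness and lower semicontinuity, the number of layers with $\chi_l\le\vartheta^{-1/2}-\varepsilon$ is bounded uniformly in $L$ and $p$. Then (11) gives $\liminf_L\min_{\mathcal X}\kappa\ge(1+\rho)/\sqrt2$.

By Proposition 5, $\limsup_Ls_+\le\sqrt2/(1+\rho)$ for every $\rho$. For $\rho\ge1/2$, Theorem 10(c) supplies the matching lower bound. It remains to prove strictness in (b).

*Step 2: the profile near the visible layer.* Put $\vartheta=1+\tau$ with $\tau$ small, and $d=\sqrt{2\tau}$. All estimates below are uniform in $L$, $l$ and $p$.

By (P1) and (P2), $\Gamma'\le\mathbb E\Phi_{yy}\le1-\Gamma$, so $\Gamma(t)\le1-e^{-t}$. Therefore $p_{\max}=\sup_{l,x}p_l(x)$ satisfies $p_{\max}\le1-e^{-\vartheta p_{\max}}$. This gives $p_{\max}\le2\tau$.

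Since $\Phi_{yyy}(t,y)=O(|y|)$, (P2) also gives $\Gamma_l(t)\le\chi_l^2t+O(t^3)$. Hence $p_l\le(\chi_l^2+O(\tau^2))\,q_l$. Integrate over $x$ and put $f_l=2\tau^{-1}\int p_l$, so that $\chi_l=1-\tau f_l/2$. We obtain

$$
\frac{f_{l-1}+f_{l+1}-2f_l}{d^2}\ge f_l\,(f_l-1-O(\tau)).\tag{14}
$$

Define

$$
f_*(y)=1-\tfrac32\operatorname{sech}^2\frac{y+y_1}2,
$$

with $y_1>0$ chosen so that $f_*(0)=0$. On $[0,\infty)$ this function increases to $1$ and solves $f_*''=f_*(f_*-1)$.

Let $\theta$ be the maximum over $l$ of $f_l/f_*(\tau^{1/4}+(l+1)d)$. If $\theta>1$, then (14) at a maximizing $l$ gives $(\theta-1)f_*(\tau^{1/4})^2\le O(\tau)$. So $\theta\le1+O(\sqrt\tau)$, and $f_l\le f_*(ld)+o(1)$ as $\tau\to0$. Since $2\xi_l=(1+\tau)\chi_{l-1}\chi_l$, we conclude that

$$
\sqrt{2\xi_l}\ge1+\tfrac14d^2\,[1-f_*(ld)-o(1)].\tag{15}
$$

*Step 3: a localized instability.* Integration by parts gives $\int_0^\infty(1-f_*)f_*^2=\int_0^\infty(f_*')^2>0$. Since $2\rho<1$, cutting off $f_*$ near $0$ and near $\infty$ yields $\psi\in C_c^\infty(0,\infty)$ with

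$$
I:=\int(1-f_*)\psi^2-2\rho\int(\psi')^2>0 .
$$

The quantity $\kappa$ is nondecreasing in each $\xi_l$, so we may replace $\xi_l$ by its lower bound from (15). For $L$ large, use the following test vector in (10), with $\psi$ and $\psi'$ evaluated at $ld$:

$$
z^v_l=\psi-\tfrac{1+\rho}2\,d\,\psi',\qquad z^u_{l+1}=\psi+\tfrac{1+\rho}2\,d\,\psi' .
$$

Put $m=Rz$. Direct computation gives

$$
|m|^2-(1+\rho)z^\top Rz=-\rho(1-\rho)(1+\rho)^2d^2\sum_l\psi'(ld)^2,
$$

$$
m^v_l-m^u_l=\rho(1+\rho)\,d\,\psi'(ld)+O(d^2).
$$

Also $2\sum_lm_l^um_l^v=|m|^2-\sum_l(m^v_l-m^u_l)^2$. The sums have $O(1/d)$ nonzero terms, and passing to Riemann sums gives

$$
\sqrt2\,m^\top\Xi m-(1+\rho)z^\top Rz=\tfrac12(1+\rho)^2I\,d+o(d).
$$

For small $\tau$ this is positive, and the test vector does not depend on $L$. Hence $\liminf_L\min_{\mathcal X}\kappa>(1+\rho)/\sqrt2$. Proposition 5 completes the proof. ∎

## VII. Conclusion

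For the low-rank-plus-noise DBM with a common signal-to-noise ratio, the value $\sqrt2-1$ found in Ref. [6] governs all architectures at all temperatures $T\le T_g$. Above it, every deep machine orders at a weaker signal than an RBM. Below it, this already fails with three layers. The possible gain and loss from depth are given exactly by $\Lambda_\pm(\rho)$, and neither exceeds a factor $\sqrt2$.

A second threshold appears at $\rho=1/2$. From this value on, a very deep machine with equal widths and noise levels is asymptotically optimal among all architectures, and its boundary is vertical. Below it, alternating noise levels do better at $T_g$, and the limiting boundary of the uniform machine is not vertical.

Several questions remain open. For non-Gaussian singular vectors and $T<T_g$, we proved $s_-=s_+$ only for RBMs, for the machines of Theorem 9, and in the limit of Theorem 12(a). We did not determine the infinite-layer boundary for equal widths when $\rho<1/2$, and we did not study the composition phase. Finally, the model takes $\rho$ as given, so it does not say when training drives the interlayer correlation past either threshold.
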